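# Maximally resilient network coordination games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the majority game on a simple undirected graph with $n$ nodes, controlling at most $n/2$ well chosen players always moves the system from the all-0 to the all-1 equilibrium. We determine, on every such graph and up to an absolute constant factor, by how much the smallest control set falls below $n/2$. The answer is the least total error with which the graph can be partitioned into isolated, well-mixed communities of even size. This characterizes the graphs that need $n/2-o(n)$ controlled players. We also give a randomized polynomial-time algorithm that controls at most $(1/2-c\delta^2)n$ players in expectation whenever $(1/2-\delta)n$ suffice. The asymptotic characterization extends to weighted directed networks with heterogeneous thresholds, provided that the thresholds stay away from 0 and 1 and that almost all players put vanishing weight on each single neighbor.

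*Keywords:* Coordination games, Control set, Resilience, Quasirandom graphs, Cheeger inequality

## 1. Introduction

On which networks is a convention hardest to overturn? Suppose that $n$ players, all at action 0, are each willing to adopt action 1 once half of their neighbors have done so. Durand et al. (2019) measure the resilience of the graph $\mathcal G$ by the least number $r(\mathcal G)$ of players that must be forced to 1 for all others to follow. They show that $r(\mathcal G)\le n/2$, observe numerically that $r$ grows linearly on Erdős–Rényi graphs, and ask how resilience is connected to topology. This paper gives the connection at the top of the range: it identifies the graphs whose resilience is close to $n/2$, and says how close.

The question is part of the search for an index that would do for threshold dynamics what the Cheeger constant does for epidemics (Como et al., 2026). The cohesive sets of Morris (2000) decide whether a given control set works, but they do not tell how large an optimal one is. Feige and Kogan (2019) bound $r$ from below by the cutwidth divided by the maximum degree. No efficiently computable index can estimate $r$ itself within a constant factor, unless NP has quasi-polynomial algorithms (Chen, 2009).

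The bound $n/2$ also appears in Chang and Lyuu (2009), and it follows from the random-order bound of Ackerman et al. (2010). The work closest to ours is that of Ehard and Rautenbach (2018), who found the cases of equality in the latter bound. For the majority game, their theorem implies that $r(\mathcal G)=n/2$ exactly for disjoint unions of cliques of even order. Near-equality is a much richer phenomenon. It occurs, for instance, on sparse random graphs of large average degree, which contain very few triangles.

Our main result, Theorem 14, states that every simple undirected graph satisfies
$$c\,H(\mathcal G)\;\le\; n-2r(\mathcal G)\;\le\;6\,H(\mathcal G)$$
with an absolute constant $c>0$. Here $H(\mathcal G)$ is a minimum over partitions of the players into communities. A community $B$ is charged the largest $h$ such that, in some configuration, at least $h$ of its members overestimate the number of 1's in $B$ by at least $h$ when they extrapolate from their own neighborhoods. It is charged one more unit if its size is odd. There is no assumption on the degrees, or on the number and sizes of the communities.

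It follows that the only way to be almost maximally resilient is to consist of almost isolated communities in which most neighborhoods are faithful samples. For large dense communities, this is quasirandomness in the sense of Chung et al. (1989). Theorem 15 adds a Cheeger-type inequality for an index that can be approximated efficiently, together with the algorithm. Theorem 17 treats weighted directed networks with thresholds in $[\theta_0,1-\theta_0]$, up to an additive error that is small when individual links are weak.

The main new tool is a random order in which a set of players is kept together and sorted. Its saving over $n/2$ can be computed exactly, whatever the degrees. It shows that neighbors in a resilient graph see almost the same picture. To pass from this local property to communities we adapt the peeling scheme of Kun (2016), designed for sequences of bounded-degree graphs, so that it gives a linear bound for arbitrary stochastic matrices.

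Section 2 introduces the model and proves the easy inequality. Sections 3 and 4 contain the two steps just described, and Section 5 proves the main results. Section 6 deals with general coordination games, Section 7 with some families of graphs, and Section 8 concludes.

### 1.1 Notation

The letters $c$ and $K$ denote positive absolute constants that may change from line to line. The indicator vector of $S$ is $\mathbf 1_S$. We put $\mathbf x(S)=\sum_{i\in S}x_i$ and $\bar x_S=\mathbf x(S)/|S|$. A matrix is *stochastic* if it is nonnegative with unit row sums. For a matrix $A$ we put
$$\|A\|=\max_{\|\mathbf x\|_\infty\le1}\|A\mathbf x\|_1=\max_{\|\mathbf x\|_\infty,\|\mathbf y\|_\infty\le1}\langle \mathbf y,A\mathbf x\rangle .$$
We have $\|A\|=\|A^\top\|\le\sum_{i,j}|A_{ij}|$. If $Q$ is stochastic, then $\|AQ\|\le\|A\|$ and $\|Q^\top A\|\le\|A\|$.

Given a partition $\mathcal P$, the matrix $\Pi$ averages over its classes: $(\Pi\mathbf x)_i=\bar x_B$ for $i\in B\in\mathcal P$.

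## 2. Control sets and communities

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph with $n$ nodes, and let $\mathcal X=\{0,1\}^{\mathcal V}$ be the set of configurations. Player $i$ has neighborhood $N_i$ and degree $d_i$. We put $\bar N_i=N_i\cup\{i\}$ and $m_i=d_i+1$.

A set $\mathcal C$ is a *sufficient control set* if, when its members are held at 1, the best response dynamics of the majority game reaches $\mathbf 1$ almost surely. Durand et al. (2019, Section 3) prove that this is equivalent to the following condition: the players outside $\mathcal C$ can be listed so that each $i$ has at least $d_i/2$ neighbors in $\mathcal C$ or earlier in the list. Following their terminology, we call such a list a *crusade*. Supersets of sufficient control sets are sufficient.

**Definition 1 (Resilience and deficit).** The *resilience* $r(\mathcal G)$ is the least size of a sufficient control set. The *deficit* is $D(\mathcal G)=n-2r(\mathcal G)$.

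Let $P$ be the stochastic matrix with $(P\mathbf x)_i=\mathbf x(\bar N_i)/m_i$. A member $i$ of a set $B$ who uses her closed neighborhood to estimate the fraction of 1's in $B$ makes the error
$$e_i^B(\mathbf x)=(P\mathbf x)_i-\bar x_B .$$

**Definition 2 (Community index).** For a nonempty $B\subseteq\mathcal V$, let $h(B)$ be the largest real $h\ge0$ such that, for some $\mathbf x\in\mathcal X$, at least $h$ players $i\in B$ have $e_i^B(\mathbf x)\ge h/|B|$. Let $\operatorname{odd}(B)$ be 1 if $|B|$ is odd and 0 otherwise. The *community index* is
$$H(\mathcal G)=\min_{\mathcal P}\sum_{B\in\mathcal P}\big(h(B)+\operatorname{odd}(B)\big),$$
where $\mathcal P$ ranges over the partitions of $\mathcal V$.

Since $\mathbf x$ is also free outside $B$, the number $h(B)$ accounts both for links leaving $B$ and for uneven mixing inside it. We will also use the total error
$$\Delta(B)=\max_{\mathbf x\in\mathcal X}\sum_{i\in B}|e_i^B(\mathbf x)|,\qquad\text{which satisfies}\qquad h(B)^2\le|B|\,\Delta(B).\tag{1}$$

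**Remark 3 (Perfect communities).** Let $i\in B$. If $\bar N_i=B$, then $e_i^B\equiv0$. Otherwise $h(B)\ge1/2$. Indeed, if $B\not\subseteq\bar N_i$, then $e_i^B(\mathbf 1_{\bar N_i})\ge1/|B|$. If $B\subsetneq\bar N_i$, then $e_i^B(\mathbf 1_{\mathcal V\setminus B})\ge1/(|B|+1)$. Hence $h(B)=0$ if and only if $B$ is both a clique and a connected component.

A community with small error cannot be overturned cheaply, whatever happens around it.

**Proposition 4 (Communities resist).** If $\mathcal C$ is a sufficient control set, then $|\mathcal C\cap B|\ge\lfloor|B|/2\rfloor-3h(B)$ for every nonempty $B$. Consequently, $D(\mathcal G)\le6H(\mathcal G)$.

*Proof.* Put $k=\lfloor|B|/2\rfloor-|\mathcal C\cap B|$ and suppose that $k\ge1$. Let $T$ consist of the first $\lceil k/2\rceil$ members of $B$ in a crusade from $\mathcal C$. Let $\mathbf x$ be the configuration just after the last of them switches. Then
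$$\bar x_B\le\frac12-\frac{\lfloor k/2\rfloor}{|B|},\qquad (P\mathbf x)_i\ge\frac{d_i/2+1}{d_i+1}>\frac12\quad(i\in T).$$
If $k\ge2$, this gives $h(B)\ge\lfloor k/2\rfloor\ge k/3$. If $k=1$, it gives a nonzero error, so $h(B)\ge1/2$ by Remark 3. The last claim follows by summing over a partition. ∎

The next three sections prove the converse inequality.

## 3. Random crusades and local disagreement

Given a total order $\prec$ on $\mathcal V$, let $z_i$ be the number of neighbors preceding $i$ minus the number following $i$. The set $\mathcal C_\prec=\{i:z_i<0\}$ is sufficient, because $\prec$ lists the other players in a crusade. The *gain* of the order is
$$n-2|\mathcal C_\prec|=\sum_i\operatorname{sgn}z_i+|\{i:z_i=0\}|\;\le\;D(\mathcal G).\tag{2}$$
We look for random orders whose gain reflects the following quantity.

**Definition 5 (Local disagreement).** For $\mathbf x\in\mathbb R^{\mathcal V}$ put
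$$\Gamma(\mathbf x)=\sum_{\{i,j\}\in\mathcal E}\frac{|\mathbf x(\bar N_i)-\mathbf x(\bar N_j)|}{m_im_j},\qquad \pi=\sum_{i:\ d_i\text{ even}}\frac1{m_i}.$$
The *local disagreement* of the graph is $L(\mathcal G)=\pi+\max_{\mathbf x\in\mathcal X}\Gamma(\mathbf x)$.

In a uniformly random order, $z_i$ is uniform on $\{-d_i,-d_i+2,\dots,d_i\}$. Its expected gain is therefore $\pi$.

To capture $\Gamma$, fix $W\subseteq\mathcal V$ and put
$$k_i=|N_i\setminus W|,\qquad W^+=\{i\in W:\ |N_i\cap W|\le k_i+1\}.$$
The *$W$-order* is built in three steps.

1. List $W^+$ by nonincreasing $k_i$, with a fixed rule for ties.
2. Treat this list as a single item and shuffle it uniformly with the nodes of $W\setminus W^+$.
3. Treat the resulting list of $W$ as a single item and shuffle it uniformly, and independently, with the nodes of $\mathcal V\setminus W$.

**Lemma 6 (Sorting).** In the $W$-order,
$$\mathbb E\sum_i\operatorname{sgn}z_i=\sum_{\substack{\{i,j\}\in\mathcal E\\ i,j\in W^+}}\Big|\frac1{k_i+1}-\frac1{k_j+1}\Big| .$$

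*Proof.* Reversing both shuffles preserves the law of the order and inverts every pair not contained in $W^+$. Hence $\mathbb E\operatorname{sgn}z_i=0$ for $i\notin W^+$.

Let $U$ be uniform on $\{-k,-k+2,\dots,k\}$, and let $a$ be an integer with $0\le a\le k+1$. By the symmetry of $U$,
$$\mathbb E\operatorname{sgn}(a+U)=\mathbb P(-a<U\le a)=\frac a{k+1}.$$
The two outer expressions are odd in $a$, so they agree whenever $|a|\le k+1$.

For $i\in W^+$ write $z_i=a_i+b_i+U_i$, where the three terms count neighbors in $W^+$, in $W\setminus W^+$ and outside $W$. Then $a_i$ is deterministic, $\mathbb Eb_i=0$ and $|a_i+b_i|\le k_i+1$. Moreover, $U_i$ is independent of $b_i$ and has the law of $U$ with $k=k_i$. Thus $\mathbb E\operatorname{sgn}z_i=a_i/(k_i+1)$.

In the sum of these terms, an edge of $W^+$ with $j\prec i$ contributes $1/(k_i+1)-1/(k_j+1)$. This is nonnegative by step 1. ∎

We now choose $W$ at random. Given $\mathbf x\in\mathcal X$, put each node $w$ in $W$ independently with probability $(1+x_w)/16$. Let $\gamma_{\mathbf x}$ be the expected gain of the resulting $W$-order.

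**Proposition 7 (Disagreement yields savings).** For every $\mathbf x\in\mathcal X$,
$$\Gamma(\mathbf x)\le K(\gamma_{\mathbf 0}+\gamma_{\mathbf x})+3\pi .$$
Consequently, $L(\mathcal G)\le K\,D(\mathcal G)$.

*Proof.* Let $\Gamma'$ be the part of the sum $\Gamma$ over the edges with no endpoint of degree 2. There are at most $3\pi$ nodes of degree 2, and each edge contributes at most $1/2$ to $\Gamma(\mathbf x)$. Therefore $\Gamma(\mathbf x)\le\Gamma'(\mathbf x)+3\pi$.

Let $\xi_w$ be the indicator of $w\in W$, and let $\mathbf y^{\mathbf x}=(15\cdot\mathbf 1-\mathbf x)/16$. Fix an edge $\{i,j\}$ with $d_i,d_j\ne2$. Condition on $i,j\in W$, an event of probability at least $2^{-8}$. Then
$$Z:=k_i-k_j=\sum_{w\in\bar N_i\setminus\bar N_j}(1-\xi_w)-\sum_{w\in\bar N_j\setminus\bar N_i}(1-\xi_w),\qquad \mathbb EZ=\mathbf y^{\mathbf x}(\bar N_i)-\mathbf y^{\mathbf x}(\bar N_j).$$
Put $Y_i=\sum_{w\in N_i\setminus\{j\}}\xi_w$ and define $Y_j$ symmetrically. The event that $i,j\in W^+$ is
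$$F=\{Y_i<d_i/2,\ Y_j<d_j/2\}.$$
We claim that
$$\mathbb E|Z|\le34\,\mathbb E\big[|Z|\mathbf 1_F\big].\tag{3}$$

Changing one $\xi_w$ changes $Z$ by at most 1. Hence $\mathbb E[|Z|\xi_w]\le(\mathbb E|Z|+1)/8$ for $w\ne i,j$. Since $\mathbf 1_{F^c}\le2Y_i/d_i+2Y_j/d_j$, we obtain $\mathbb E[|Z|\mathbf 1_{F^c}]\le(\mathbb E|Z|+1)/2$. This means that
$$\mathbb E|Z|\le2\,\mathbb E\big[|Z|\mathbf 1_F\big]+1.\tag{4}$$

If $\bar N_i=\bar N_j$, then $Z=0$ and (3) is trivial. Otherwise we may assume that there is $w\in N_i\setminus\bar N_j$. Then $d_i\ge2$, and so $d_i\ge3$. The event
$$\{Y_i-\xi_w<(d_i-2)/2,\ \ Y_j<d_j/2\}$$
is contained in $F$ and does not depend on $\xi_w$. By Markov's inequality, each of its two conditions fails with probability at most $1/4$. Given all the other indicators, at least one value of $\xi_w$ makes $|Z|\ge1$, and this value has probability at least $1/16$. Thus $\mathbb E[|Z|\mathbf 1_F]\ge1/32$, and (4) implies (3).

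On $F$, the edge contributes at least $|Z|/(m_im_j)$ to the sum in Lemma 6. So (2) and (3) give $\Gamma'(\mathbf y^{\mathbf x})\le34\cdot2^8\,\gamma_{\mathbf x}$. The first assertion follows because $\Gamma'$ is a seminorm and $\mathbf x=16(\mathbf y^{\mathbf 0}-\mathbf y^{\mathbf x})$. The second follows because $\pi$, $\gamma_{\mathbf 0}$ and $\gamma_{\mathbf x}$ are at most $D(\mathcal G)$ by (2). ∎

## 4. From local agreement to communities

Every averaging matrix satisfies $\Pi^\top\Pi=\Pi$. The next result shows that approximate solutions of this equation are close to averaging matrices. As in Kun (2016), we repeatedly take a smallest set with small boundary, improve it and remove it. Here the improvement is a penalized minimum cut, and this makes the total boundary satisfy a self-bounding inequality.

**Proposition 8 (Decomposition).** For every stochastic matrix $P$ on $\mathcal V$ there is a partition with $\|P-\Pi\|\le K\,\|P-P^\top P\|$.

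*Proof.* **Step 1: symmetrization.** Put $Q=P^\top P$ and $\eta_0=\|P-Q\|$. The vector $\boldsymbol\rho=Q\mathbf 1$ has total sum $n$, and $\|\boldsymbol\rho-\mathbf 1\|_1\le\eta_0$.

Divide each entry $Q_{ij}$ by $\max\{1,\rho_i,\rho_j\}$. All row sums become at most 1, and the mass removed is at most $2\sum_i(\rho_i-1)^+\le\eta_0$. Put this mass back on the diagonal so as to obtain a symmetric stochastic matrix $M$. Then $\|M-Q\|\le2\eta_0$ and $\|M-P\|\le3\eta_0$. From $M^2-Q=M(M-P)+(M-P)^\top P$ we get
$$\eta:=\|M-M^2\|\le8\eta_0 .$$
It suffices to find a partition with $\|M-\Pi\|\le K\eta$.

Write $M(S,T)=\sum_{i\in S,j\in T}M_{ij}$ and $\partial S=M(S,\mathcal V\setminus S)$. Define, summing over unordered pairs,
$$J(\mathbf f)=\sum_{\{i,j\}}M_{ij}(f_i-f_j)^2=\langle\mathbf f,(I-M)\mathbf f\rangle .$$
Whenever $\|\mathbf x\|_\infty\le1$, we have
$$J(M\mathbf x)=\langle M\mathbf x,(M-M^2)\mathbf x\rangle\le\eta.\tag{5}$$

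**Step 2: the partition.** Start with $R=\mathcal V$ and repeat the following while $R\neq\emptyset$.

- Take a nonempty $S\subseteq R$ of least cardinality with $M(S,R\setminus S)\le|S|/64$. The set $R$ itself satisfies this condition.
- Take $B\subseteq R$ minimizing $M(B,R\setminus B)+|B\triangle S|/32$.
- Make $B$ a class, record $R_B=R$, and remove $B$ from $R$.

Comparing $B$ with $S$ gives $|B\triangle S|\le|S|/2$. Hence $B$ is nonempty and $|B|/2<|S|$. The minimality of $S$ then gives
$$\partial T\ge|T|/64\qquad\text{for all }T\subseteq B\text{ with }|T|\le|B|/2.\tag{6}$$
Comparing $B$ with $Y\cap R_B$ gives
$$M(B,R_B\setminus B)\le\partial Y+|Y\triangle B|/32\qquad\text{for all }Y\subseteq\mathcal V.\tag{7}$$

**Step 3: little weight lies between classes.** Put
$$\Lambda=\sum_B\partial B=2\sum_BM(B,R_B\setminus B).$$
Fix a class $B$ and let $\mathbf p=M\mathbf 1_B$. Since $\|\mathbf p-\mathbf 1_B\|_1=2\partial B$, the set $U$ of nodes where $\mathbf p$ and $\mathbf 1_B$ differ by more than $1/4$ has size at most $8\partial B$.

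Let $Y=\{i:p_i>t\}$ with $t$ uniform in $(1/4,3/4)$. Then $Y\triangle B\subseteq U$. A pair can be separated by $Y$ only if it is separated by $B$ or meets $U$, and such pairs have total weight at most $9\partial B$. The pair $\{i,j\}$ is separated with probability at most $2|p_i-p_j|$. By the Cauchy–Schwarz inequality, $\mathbb E\,\partial Y\le6\sqrt{\partial B\,J(\mathbf p)}$. So (7) yields
$$M(B,R_B\setminus B)\le6\sqrt{\partial B\;J(M\mathbf 1_B)}+\partial B/4 .$$
Averaging (5) over $\mathbf x=\sum_B\pm\mathbf 1_B$, with independent uniform signs, gives $\sum_BJ(M\mathbf 1_B)\le\eta$. Summing over the classes, we find $\Lambda/2\le6\sqrt{\Lambda\eta}+\Lambda/4$. Therefore $\Lambda\le576\,\eta$.

**Step 4: the classes are well mixed.** Let $\mathbf f=M\mathbf x$ with $\|\mathbf x\|_\infty\le1$, and let $\mu_B$ be a median of $\mathbf f$ on $B$. Let $\mathbf g$ equal the positive part, or the negative part, of $\mathbf f-\mu_B$ on $B$, and 0 elsewhere. We follow the usual proof of Cheeger's inequality. By (6) and Cauchy–Schwarz,
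$$\frac{\|\mathbf g\|_2^2}{64}\le\int_0^\infty\partial\{i:g_i^2>t\}\,dt=\sum_{\{i,j\}}M_{ij}|g_i^2-g_j^2|\le\sqrt{2J(\mathbf g)}\,\|\mathbf g\|_2 .$$
Thus $\|\mathbf g\|_2^2\le2^{13}J(\mathbf g)$.

The sum of $J(\mathbf g)$ over all classes and both parts is at most $J(\mathbf f)+4\Lambda$. Since the mean minimizes the squared deviation,
$$\|(I-\Pi)M\mathbf x\|_2^2\le2^{13}(\eta+4\Lambda)\le K\eta .$$
As $I-\Pi$ is an orthogonal projection, Cauchy–Schwarz gives $\|M(I-\Pi)M\|\le K\eta$. We also have
$$\|(\Pi M-\Pi)\mathbf x\|_1=\sum_B|\langle M\mathbf 1_B-\mathbf 1_B,\mathbf x\rangle|\le2\Lambda .$$
Hence every term on the right of
$$M-\Pi=(M-M^2)+M(I-\Pi)M+M(\Pi M-\Pi)+(\Pi M-\Pi)^\top$$
has norm at most $K\eta$. ∎

The next lemma relates the norms in Proposition 8 to the quantities of Sections 2 and 3.

**Lemma 9 (Comparison).** For every graph and every partition $\mathcal P$, the following facts hold:

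1. $\|P-P^\top P\|\le8\max_{\mathbf x\in\mathcal X}\Gamma(\mathbf x)$;
2. $\sum_B\Delta(B)\le2\|P-\Pi\|$;
3. $\sum_B\operatorname{odd}(B)\le\pi+4\sum_B\Delta(B)$.

Item 2 remains true if $e_i^B$ and $\Delta(B)$ are defined from an arbitrary stochastic matrix $P$.

*Proof.* Item 1. Let $\mathbf x\in\{-1,1\}^{\mathcal V}$ and $a_i=\mathbf x(\bar N_i)$. The $i$-th entry of $(I-P^\top)P\mathbf x$ is $\sum_{j\in N_i}(a_i/m_i^2-a_j/m_j^2)$. Moreover,
$$\frac{a_i}{m_i^2}-\frac{a_j}{m_j^2}=\frac{a_i-a_j}{m_im_j}+\Big(\frac{a_i}{m_i}+\frac{a_j}{m_j}\Big)\frac{m_j-m_i}{m_im_j}.$$
Hence $\|(P-P^\top P)\mathbf x\|_1\le2\Gamma(\mathbf x)+4\Gamma(\mathbf 1)$. The claim follows because $\mathbf x$ is a difference of two configurations.

Item 2. For $i\in B$ put $\ell_i=\sum_{j\notin B}P_{ij}$. If $\mathbf s=\sum_B\pm\mathbf 1_B$ has independent uniform signs, then
$$\sum_i\ell_i=\mathbb E\langle\mathbf s,(\Pi-P)\mathbf s\rangle\le\|P-\Pi\| .$$
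Let $\mathbf x^B$ attain $\Delta(B)$, and let $\mathbf x$ agree with $\mathbf x^B$ on $B$ for every class $B$. For $i\in B$ we have $|e_i^B(\mathbf x^B)|\le|((P-\Pi)\mathbf x)_i|+\ell_i$. It remains to sum over $i$.

Item 3. Let $b=|B|$ be odd. Choose $\mathbf x$ using an independent fair bit for each node of $B$, and one further fair bit shared by all nodes outside $B$. Suppose that $i\in B$ and $\bar N_i\ne B$. Then $e_i^B(\mathbf x)$ is a linear form in these bits with some coefficient of modulus at least $1/(2b)$. Indeed, either a node of $B\setminus\bar N_i$ has coefficient $-1/b$, or the shared bit has coefficient at least $1/(b+1)$.

So $\mathbb E|e_i^B(\mathbf x)|\ge1/(4b)$, and there are at most $4b\Delta(B)$ such players. Every other member of $B$ has even degree and contributes $1/b$ to $\pi$. Thus $B$ contributes at least $1-4\Delta(B)$ to $\pi$. ∎

Proposition 8 and Lemma 9 immediately give the following.

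**Corollary 10 (Existence of communities).** Every graph has a partition with $\sum_B\big(\Delta(B)+\operatorname{odd}(B)\big)\le K\,L(\mathcal G)$.

## 5. The resilience formula

Corollary 10 controls the total errors $\Delta(B)$, but $h(B)$ can be much larger than $\Delta(B)$. We must therefore show that a controller can save a fixed proportion of $h(B)$ in each community. We first show that, once half of a community plays 1, the rest is cheap.

**Lemma 11 (Completion).** Let $A\subseteq B$ with $|A|\ge|B|/2$. There is $A'\subseteq B\setminus A$ with $|A'|\le20\Delta(B)$ such that, when $A\cup A'$ plays 1, the other members of $B$ can switch one after another while all players outside $B$ stay at 0.

*Proof.* Put $b=|B|$. Start from $A$ and let members of $B$ switch as long as possible. Whenever the process stops before covering $B$, force one more member and put her in $A'$.

Consider a stop at a configuration $\mathbf x$ with $b/2+s$ ones, so that $s\ge0$. Each of the $b/2-s$ remaining members has at most $(d_i-1)/2$ neighbors at 1. Distinguishing the cases $m_i\le4b$ and $m_i>4b$, we get
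$$(P\mathbf x)_i\le\min\Big\{\frac12-\frac1{m_i},\ \frac b{m_i}\Big\}\le\frac12-\frac1{4b}.$$
Therefore $(b/2-s)(s+1/4)\le b\,\Delta(B)$. The larger of the two factors is at least $b/4$, so either $b/2-s\le4\Delta(B)$ or $4s+1\le16\Delta(B)$.

Both left-hand sides are positive integers, and different stops have different values of $s$. Hence there are at most $20\Delta(B)$ stops. ∎

Next we find players who can switch before their community reaches one half. Given $S\subseteq B$, call $i\in B\setminus S$ *ready* if
$$|N_i\cap S|+\big\lceil\tfrac34|N_i\setminus B|\big\rceil\ge d_i/2 .$$
A ready player can switch once $S$ and three quarters of her outside neighbors play 1.

We use two classical facts. A hypergeometric variable has the law of a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). Any sum $X$ of independent Bernoulli variables satisfies $\mathbb P(X\ge\lfloor\mathbb EX\rfloor)\ge1/2$ (Jogdeo and Samuels, 1968).

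**Lemma 12 (Head start).** Suppose that $h(B)>0$, and put $k=\lceil h(B)/400\rceil$. There is $S\subseteq B$ with $|S|\le\lceil|B|/2\rceil-k$ for which at least $k$ players are ready.

*Proof.* Put $h=h(B)$ and $b=|B|$, and note that $h\le b$.

Suppose first that $h\le400$, so that $k=1$. Some $i\in B$ has $\bar N_i\ne B$. Put $a=|N_i\cap B|$ and $a'=|N_i\setminus B|$. If $a'=0$, then $a\le b-2$, and we let $S$ consist of $\lceil a/2\rceil$ neighbors of $i$. If $a'\ge1$, then $\lceil3a'/4\rceil\ge(a'+1)/2$, and we let $S$ consist of $\lfloor a/2\rfloor$ neighbors of $i$ in $B$. In both cases $i$ is ready and $|S|\le\lceil b/2\rceil-1$.

Suppose now that $h>400$, so that $k\le h/200$. Fix $\mathbf x\in\mathcal X$ and $T_0\subseteq B$ with $|T_0|\ge h$ and $e_i^B(\mathbf x)\ge h/b$ for all $i\in T_0$.

*Case 1: at least $h/2$ members of $T_0$ have $m_i\le10b/h$.* Take $2k$ of them. Split them according to a maximum cut of the subgraph they induce. This is a Nash equilibrium of the minority game, as in the proof of the bound $n/2$ by Durand et al. (2019). Let $T$ consist of $k$ players on the larger side, and let $S$ consist of all their neighbors in $B\setminus T$. Then $|S|+k\le10kb/h\le b/20$. Each $i\in T$ has at least as many neighbors on the other side as on her own, so $|N_i\cap S|\ge|N_i\cap T|$. Thus at least half of $N_i\cap B$ lies in $S$, and $i$ is ready.

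*Case 2: at least $h/2$ members of $T_0$ have $m_i>10b/h$.* For all $w\in\mathcal V$ put
$$q_w=\frac12+\frac{x_w-\bar x_B}4-\frac h{8b}\ \in\ \Big[\frac18,\frac34\Big].$$
The vector $\mathbf q$ is constant on each of the sets $B_\alpha=\{w\in B:x_w=\alpha\}$, $\alpha=0,1$. Form $S$ by choosing in each $B_\alpha$, independently, a uniform subset of size $\lceil\mathbf q(B_\alpha)\rceil$. Then $|S|\le b/2-h/8+2\le b/2-k$.

At least $h/2-14$ of the players under consideration lie in a set $B_\alpha$ of size at least 8. Let $i$ be one of them. We have $\mathbb P(i\notin S)\ge1/8$. Conditionally on $i\notin S$, every other $w\in B$ lies in $S$ with probability at least $q_w$, and $X=|N_i\cap S|$ is a sum of two independent hypergeometric variables. Its conditional mean satisfies
$$\mathbb EX+\tfrac34|N_i\setminus B|\ \ge\ m_i(P\mathbf q)_i-\frac34\ \ge\ m_i\Big(\frac12+\frac h{8b}\Big)-\frac34\ \ge\ \frac{d_i}2+1 .$$
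So $i$ is ready with conditional probability at least $1/2$. The expected number of ready players is at least $(h/2-14)/16\ge k$, and some outcome $S$ has the required property. ∎

**Proposition 13 (Errors yield savings).** For every partition $\mathcal P$,
$$r(\mathcal G)\le\sum_{B\in\mathcal P}\Big(\lceil|B|/2\rceil+20\Delta(B)-10^{-4}h(B)\Big).$$

*Proof.* In each class $B$ take the set $S_B$ of Lemma 12 and a set $T_B$ of $\lceil h(B)/400\rceil$ ready players. Both sets are empty if $h(B)=0$. Extend $S_B\cup T_B$ to a set $A_B\subseteq B$ of size $\lceil|B|/2\rceil$, and let $A_B'$ be given by Lemma 11. The union $\mathcal C_0$ of all the sets $A_B\cup A'_B$ is sufficient.

Label each class independently as *late* with probability $1/16$, and as *early* otherwise. Release a player $i\in T_B$ from $\mathcal C_0$ if $B$ is late and at least three quarters of $N_i\setminus B$ lie in early classes.

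The remaining set is still sufficient. First, all early classes switch completely. Then the released players, being ready, switch too. At that point all of $\mathcal C_0$ plays 1.

By Markov's inequality and independence, each $i\in T_B$ is released with probability at least $\frac1{16}\cdot\frac34$. The expected number of released players is therefore at least $10^{-4}\sum_Bh(B)$. ∎

We can now prove the main result.

**Theorem 14 (Resilience formula).** There is an absolute constant $c>0$ such that every simple undirected graph satisfies
$$c\,H(\mathcal G)\le n-2r(\mathcal G)\le6\,H(\mathcal G).$$

*Proof.* The upper bound is Proposition 4. For the lower bound, take the partition of Corollary 10. By Proposition 7, it satisfies $\sum_B(\Delta(B)+\operatorname{odd}(B))\le K\,D(\mathcal G)$. Proposition 13 then gives
$$2\cdot10^{-4}\sum_Bh(B)\le D(\mathcal G)+\sum_B\big(\operatorname{odd}(B)+40\Delta(B)\big)\le K\,D(\mathcal G).$$
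Hence $H(\mathcal G)\le K\,D(\mathcal G)$. ∎

The index $L$ is less precise than $H$, but it involves no partition and can be approximated efficiently.

**Theorem 15 (Cheeger-type inequality and algorithm).** For simple undirected graphs, the following facts hold:

1. $c\,L(\mathcal G)\le D(\mathcal G)\le K\sqrt{n\,L(\mathcal G)}$;
2. $L(\mathcal G)$ can be approximated within an absolute constant factor in polynomial time;
3. a randomized polynomial-time algorithm always returns a sufficient control set, whose expected size is at most $n/2-c\,L(\mathcal G)$. If $\delta>0$ and $r(\mathcal G)\le(1/2-\delta)n$, this expected size is at most $(1/2-c\delta^2)n$.

*Proof.* Item 1. The lower bound is Proposition 7. For the partition of Corollary 10, Proposition 4, inequality (1) and Cauchy–Schwarz give
$$D(\mathcal G)\le6\Big(n\sum_B\Delta(B)\Big)^{1/2}+\sum_B\operatorname{odd}(B).$$
The first term is at most $K\sqrt{nL(\mathcal G)}$. So is the second, since it is at most $\min\{n,KL(\mathcal G)\}$.

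Item 2. Alon and Naor (2006) give a polynomial-time algorithm that, for a rational matrix $A$, finds a sign vector $\mathbf s$ with $\|A\mathbf s\|_1\ge c\|A\|$. We have $\Gamma(\mathbf x)=\|A\mathbf x\|_1$ for an explicit matrix $A$ with one row per edge. One of the two configurations $(\mathbf 1\pm\mathbf s)/2$, which we call $\mathbf x^*$, therefore satisfies $\Gamma(\mathbf x^*)\ge c\max_{\mathcal X}\Gamma$.

Item 3. Sample a uniform order and the two random orders of Proposition 7 associated with $\mathbf 0$ and $\mathbf x^*$. Return the smallest of the three sets $\mathcal C_\prec$. Its expected gain is at least $\max\{\pi,\gamma_{\mathbf 0},\gamma_{\mathbf x^*}\}$, which is at least $cL(\mathcal G)$ by Proposition 7. The last claim follows from item 1. ∎

Neither exponent in item 1 can be improved. For disjoint cliques of odd order $b$, we have $D=L=n/b$. For disjoint copies of a clique of even order $b\ge4$ with one edge removed, a direct count gives $L\le5n/b^2$. Each copy has a positive even deficit, so $D\ge2n/b\ge c\sqrt{nL}$.

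**Corollary 16 (Maximal resilience).** For a sequence of simple undirected graphs with $n\to\infty$, the following conditions are equivalent:

1. $r(\mathcal G)=n/2-o(n)$;
2. $L(\mathcal G)=o(n)$;
3. $\|P-P^\top P\|=o(n)$ and $\pi=o(n)$;
4. there are partitions with $o(n)$ classes of odd size and $\|P-\Pi\|=o(n)$.

*Proof.* Proposition 7 gives 1⇒2, and Lemma 9 gives 2⇒3. Proposition 8 and Lemma 9 give 3⇒4. Finally, 4⇒1 follows from Lemma 9, inequality (1) and Proposition 4. ∎

## 6. Weighted directed networks and heterogeneous thresholds

Consider now the general network coordination games of Como et al. (2022). In this section $P$ is any stochastic matrix with zero diagonal, and action 1 is a best response of player $i$ when $(P\mathbf x)_i\ge\theta_i$. A set $\mathcal C$ is sufficient if the other players can be listed so that each $i$ puts weight at least $\theta_i$ on $\mathcal C$ and on her predecessors. Let $r(P,\boldsymbol\theta)$ be the least size of such a set. Put
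$$\Delta^*=\min_{\mathcal P}\big(\|P-\Pi\|+\|\boldsymbol\theta-\Pi\boldsymbol\theta\|_1\big),\qquad \omega_i=\Big(\sum_jP_{ij}^2\Big)^{1/2},\qquad\omega=\sum_i\omega_i .$$
On an unweighted network, $\omega_i$ is the inverse square root of the out-degree of $i$.

**Theorem 17 (General coordination games).** Let $0<\theta_0\le1/2$, and suppose that all thresholds lie in $[\theta_0,1-\theta_0]$. Then
$$c\,\theta_0^2\,\Delta^*-\frac{6\omega}{\theta_0}\ \le\ \sum_i\theta_i-r(P,\boldsymbol\theta)\ \le\ \sqrt{8n\Delta^*}.$$

*Proof.* Fix a partition attaining $\Delta^*$, with averaging matrix $\Pi$.

**Upper bound.** Let $\mathcal C$ be sufficient, and suppose that $k_B=\boldsymbol\theta(B)-|\mathcal C\cap B|$ is positive. Let $T$ consist of the first $\lceil k_B/2\rceil$ members of $B$ to switch. Let $\mathbf x$ be the configuration just before the last of them does so. Then $(P\mathbf x)_i\ge\theta_i$ on $T$, while $\bar x_B\le\bar\theta_B-k_B/(2|B|)$. Summing over $T$ gives
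$$\frac{k_B^2}{4|B|}\le\Delta(B)+\sum_{i\in B}|\theta_i-\bar\theta_B| .$$
Cauchy–Schwarz and item 2 of Lemma 9 yield $\sum_Bk_B\le\sqrt{8n\Delta^*}$.

**Tilted random orders.** Put $\kappa=\theta_0/10$ and take $\mathbf g,\mathbf u\in[-\kappa,\kappa]^{\mathcal V}$. Give player $i$ the time $\tau_i=(U_i-u_i)/(1+g_i)$, where the $U_i$ are independent and uniform on $[0,1]$. The density of $\tau_i$ is at most 2, and
$$\mathbb P(\tau_i<s)=(1+g_i)s+u_i\qquad\text{for }s\in[\theta_0/2,\,1-\theta_0/2].$$
Let $X_i(s)=\sum_{j:\tau_j<s}P_{ij}$. The set $\mathcal C=\{i:X_i(\tau_i)<\theta_i\}$ is sufficient. Put
$$s_i=\frac{\theta_i-(P\mathbf u)_i}{1+(P\mathbf g)_i},\qquad\text{so that}\qquad|s_i-\theta_i|\le\frac{2\kappa}{1-\kappa}\le\frac{\theta_0}4 .$$
For $0<t\le\theta_0/4$, the variable $X_i(s_i+t)$ has mean at least $\theta_i+t/2$ and variance at most $\omega_i^2/4$. By Chebyshev's inequality, it is below $\theta_i$ with probability at most $\min\{1,\omega_i^2/t^2\}$. The function $X_i$ is nondecreasing and independent of $\tau_i$. Hence
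$$\mathbb P(i\in\mathcal C)\le\mathbb P(\tau_i\le s_i)+2\int_0^\infty\min\Big\{1,\frac{\omega_i^2}{t^2}\Big\}dt+\frac{4\omega_i}{\theta_0}\le\mathbb P(\tau_i\le s_i)+\frac{6\omega_i}{\theta_0}.$$
Moreover, $\mathbb P(\tau_i\le s_i)=\theta_i+(\mathbf u-P\mathbf u)_i+(\mathbf g-P\mathbf g)_i\,s_i$.

Put $D'=\sum_i\theta_i-r(P,\boldsymbol\theta)+6\omega/\theta_0$. Since $r(P,\boldsymbol\theta)\le\mathbb E|\mathcal C|$, we obtain
$$\langle\mathbf u-P\mathbf u,\mathbf 1\rangle+\langle\mathbf g-P\mathbf g,\mathbf s\rangle\ge-D'.$$
Taking $\mathbf g=\mathbf 0$ and $\pm\mathbf u$ shows that the first term has modulus at most $D'$. So, for all admissible $\mathbf g$ and $\mathbf u$,
$$\langle\mathbf g-P\mathbf g,\mathbf s\rangle\ge-2D'.\tag{8}$$

**Linearization.** Suppose that $\|\mathbf g\|_\infty\le\varepsilon\le\kappa$. Put $\mathbf a=\boldsymbol\theta-P\mathbf u$ and $\varphi(t)=t/(1+t)$. With operations taken entrywise, $\mathbf s=\mathbf a-\mathbf v$, where $\mathbf v=\mathbf a\,\varphi(P\mathbf g)$.

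We compare $\mathbf v$ with $\tilde{\mathbf v}=(\Pi\boldsymbol\theta-\Pi\mathbf u)\,\varphi(\Pi\mathbf g)$, which is constant on classes. The entries of $\Pi\boldsymbol\theta-\Pi\mathbf u$ lie in $[0,1]$, and $|\varphi'|\le2$ on $[-\kappa,\kappa]$. Hence $\|\tilde{\mathbf v}\|_\infty\le2\varepsilon$ and $\|\mathbf v-\tilde{\mathbf v}\|_1\le4\varepsilon\Delta^*$. Since $\langle\mathbf g,\tilde{\mathbf v}\rangle=\langle\Pi\mathbf g,\tilde{\mathbf v}\rangle$,
$$|\langle\mathbf g-P\mathbf g,\mathbf v\rangle|\le2\varepsilon\|\mathbf v-\tilde{\mathbf v}\|_1+|\langle(\Pi-P)\mathbf g,\tilde{\mathbf v}\rangle|\le10\varepsilon^2\Delta^* .$$
By (8), $\langle\mathbf g,(I-P^\top)\mathbf a\rangle\ge-2D'-10\varepsilon^2\Delta^*$. Minimizing over $\mathbf g$ gives
$$\|(I-P^\top)(\boldsymbol\theta-P\mathbf u)\|_1\le\zeta:=2D'/\varepsilon+10\varepsilon\Delta^*\qquad\text{whenever }\|\mathbf u\|_\infty\le\kappa .$$
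Taking $\mathbf u=\mathbf 0$, and then comparing $\mathbf u$ with $-\mathbf u$, we find
$$\|\boldsymbol\theta-P^\top\boldsymbol\theta\|_1\le\zeta,\qquad\|P-P^\top P\|\le\zeta/\kappa .$$

Proposition 8 now provides a partition whose averaging matrix $\Pi'$ satisfies $\|P-\Pi'\|\le K\zeta/\kappa$. As $\Pi'$ is symmetric, we also have $\|\boldsymbol\theta-\Pi'\boldsymbol\theta\|_1\le\zeta+\|P-\Pi'\|$. Therefore $\Delta^*\le K_1\zeta/\kappa$ for an absolute constant $K_1\ge1$. The choice $\varepsilon=\kappa/(20K_1)$ gives $\Delta^*\le80K_1^2D'/\kappa^2$, which is the lower bound. ∎

In particular, suppose that $\theta_0$ is fixed and $\omega=o(n)$. Then $r(P,\boldsymbol\theta)\le\sum_i\theta_i+o(n)$, and $r(P,\boldsymbol\theta)=\sum_i\theta_i+o(n)$ holds if and only if $\Delta^*=o(n)$. So the most resilient games again consist of almost isolated, well-mixed communities, each with an almost common threshold.

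## 7. Some families of graphs

We begin with the graphs simulated by Durand et al. (2019). The linear order of growth for large average degree goes back to Chang and Lyuu (2011). The leading constant follows from Proposition 4 alone.

**Corollary 18 (Erdős–Rényi graphs).** If $d=np\ge1$, then with probability tending to 1,
$$\lfloor n/2\rfloor-11\,n\,d^{-1/4}\le r\big(\mathcal G(n,p)\big)\le n/2 .$$

*Proof.* Let $A$ be the adjacency matrix, and fix $\mathbf x\in\mathcal X$ and $\mathbf y\in\{-1,1\}^{\mathcal V}$. The sum $\sum_{i\ne j}y_i(A_{ij}-p)x_j$ consists of independent centered terms, one for each pair of nodes. They are bounded by 2 and have total variance at most $2nd$. By Bernstein's inequality, the sum exceeds $5n\sqrt d$ with probability at most $e^{-2n}$.

A union bound over the $4^n$ pairs $(\mathbf x,\mathbf y)$ gives $\sum_i|\mathbf x(\bar N_i)-d\bar x_{\mathcal V}|\le6n\sqrt d$ for all $\mathbf x\in\mathcal X$, including $\mathbf x=\mathbf 1$. Since
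$$d\,e_i^{\mathcal V}(\mathbf x)=\big(\mathbf x(\bar N_i)-d\bar x_{\mathcal V}\big)+(d-m_i)(P\mathbf x)_i,$$
we get $\Delta(\mathcal V)\le12n/\sqrt d$. Now apply (1) and Proposition 4. ∎

For symmetric networks, maximal resilience can be read from the spectrum.

**Corollary 19 (Vertex-transitive graphs).** A sequence of vertex-transitive graphs with degrees tending to infinity has $r=n/2-o(n)$ if and only if all eigenvalues of $P$ lie within $o(1)$ of $\{0,1\}$.

*Proof.* Here $P$ is symmetric and $\pi=o(n)$. Let $\beta=\max|\lambda-\lambda^2|$ over the eigenvalues $\lambda$ of $P$. Clearly $\|P-P^2\|\le n\beta$.

For the converse we use Grothendieck's inequality, as in Conlon and Zhao (2017). It states that $|\sum_{i,j}A_{ij}Z_{ij}|\le2\|A\|$ whenever $Z$ is a Gram matrix of unit vectors. Let $E$ be the projection on an eigenspace attaining $\beta$, of dimension $k$. By transitivity its diagonal is constant, so $Z=(n/k)E$ is such a Gram matrix. This gives $n\beta\le2\|P-P^2\|$. Corollary 16 completes the proof. ∎

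Finally, even cliques are the only obstruction to a saving governed by the degrees. Disjoint odd cliques show that the order of the next bound is optimal.

**Corollary 20 (Graphs without even clique components).** If no connected component of $\mathcal G$ is a clique of even order, then $r(\mathcal G)\le n/2-c\sum_i1/(d_i+1)$.

*Proof.* Let $B$ be nonempty. By Remark 3, $h(B)+\operatorname{odd}(B)\ge1/2$. List $B$ by nondecreasing degree, and let $T$ be the longest initial segment with $\sum_{i\in T}m_i\le|B|/2$.

The indicator of $\bigcup_{i\in T}\bar N_i$ gives errors at least $1/2$ on $T$, so $h(B)\ge|T|$. Every $i\in B\setminus T$ has $(|T|+1)m_i>|B|/2$. Therefore
$$\sum_{i\in B}\frac1{m_i}\le3|T|+2\le7\big(h(B)+\operatorname{odd}(B)\big).$$
Sum over an optimal partition and apply Theorem 14. ∎

## 8. Conclusion

We have shown that, for the majority game on any simple undirected graph, the gap between the resilience and $n/2$ has the same order as the error of the best partition into well-mixed communities of even size. The proof also gives an efficient way to beat $n/2$ by a linear amount whenever this is possible. For weighted directed networks with weak individual links and thresholds away from 0 and 1, we have obtained the corresponding asymptotic characterization.

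The constants are far from optimized, so the results describe the regime in which the resilience is near its maximum. They do not separate $r=o(n)$ from $r=n/4$, and a topological description of linear resilience in general remains open. It would also be of interest to know whether the quadratic loss in the algorithm of Theorem 15 can be reduced.
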